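# Matching Black-Box Accuracy with Parsimonious Additive Models: Sharp Rates under Latent Factor Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse additive models with pairwise interactions often predict as well as black-box methods, although there is rarely a reason for the regression function to be additive. We determine when this happens for covariates that are noisy, generic smooth functions of $d$ latent factors. The mean response is an arbitrary $s$-smooth function of the factors. For interactions of order $2\le q<d$, with $K$ components, $V$ covariates and covariate noise level $\tau$, we show that the best worst-case squared error is of exact order

$$K^{-2s/(d-q)}+\frac{\tau^2}{V}+\Big(\frac{\tau^2}{\log(e+K\tau^{d-q})}\Big)^{s},$$

provided $V\le K\le V^q$ and $\tau^2\log(eK)\le1$. This yields necessary and sufficient conditions for an additive estimator of minimal size to attain the unrestricted minimax rate $n^{-2s/(2s+d)}$. Under these conditions, a polynomial-time estimator attains the rate out of sample, and the $\ell_0$-penalized estimator of Ibrahim, Radchenko, Ben-David and Mazumder attains it in sample. Strong hierarchy costs nothing, whereas main effects alone can fail to achieve any polynomial rate.

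## 1. Introduction

Ibrahim et al. (2021) predict survey self-response rates in US Census tracts from 295 demographic and economic covariates. Their additive models use a few hundred main and pairwise effects and are at least as accurate as boosted trees and neural networks. Allowing interactions also *reduces* the number of covariates used, from 184 to 154, and strong hierarchy reduces it to 133. Lou et al. (2013) report similar accuracy for pairwise models on other data. These findings raise a basic question: when can a model that people can read be as accurate as any model at all?

Existing theory does not answer it. Minimax results for additive models assume an additive truth. The oracle inequality of Ibrahim et al. allows misspecification, but it keeps the number of components bounded and leaves the approximation error unevaluated. For independent covariates, that error does not vanish once the truth contains a three-way interaction. An explanation that covers nonadditive truths must therefore use the dependence among the covariates.

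**Statistical models.** We suppose that many covariates measure a few latent characteristics, possibly nonlinearly and with noise. Each bivariate component then sees a different two-dimensional view of the latent space. We ask how many views are needed to reconstruct an arbitrary smooth function, how many covariates must supply them, and how much noise can be tolerated.

**Theoretical contributions.** Theorem 2.1 answers all three questions, with bounds that match up to constants. For pairwise models, write $h_n=n^{-1/(2s+d)}$ for the classical bandwidth. The black-box rate $h_n^{2s}$ requires order $h_n^{-(d-2)}$ components. With that many, it is attainable if and only if

$$V\gtrsim h_n^{-(d-2)/2},\qquad V\gtrsim \tau^2h_n^{-2s},\qquad \tau\lesssim h_n .$$

The positive results hold for every smooth factor model after an arbitrarily small random linear perturbation. Proposition 3.1 shows that two is the smallest interaction order for which this is true.

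**Methodological contributions.** Theorem 2.2 attains the rate without estimating the factors or loadings. Its $\ell_0$ part allows a growing number of components and does not require a global minimizer.

**Related Work.** Rates for additive and interaction models are given by Stone (1985), Lin and Zhang (2006), Raskutti, Wainwright and Yu (2012), and Bhattacharya, Fan and Mukherjee (2024). Ferrere, Gamboa and Loubes (2026) treat unknown dependent designs. These rates assume the additive structure. Kandasamy and Yu (2016) allow a nonadditive truth and retain an approximation term. The absorption of higher-order interactions under growing correlation is examined in arXiv:2612.32822. Fan and Gu (2024) and Bing, He and Wang (2025) regress on estimated factors, so their predictors are not additive in the observed covariates.

The closest results concern linear, noiseless factor models, where an additive model is a sum of ridge functions. Maiorov (1999), for $q=1$, and Geuchen et al. (2024), for general $q$, obtain the sharp order $K^{-s/(d-q)}$ when the directions are freely chosen. We use their lower bound for our first term. Random linear projections are studied by Delbridge, Bindel and Wilson (2020), who prove Monte Carlo convergence of additive kernels, and by Fu and Wang (2026) for shallow networks. To our knowledge, the upper bound for generic nonlinear covariates, the dependence on $V$, and both sides of the noise threshold are new.

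Our proofs use several known ideas:

- The perturbation model follows Sauer, Yorke and Casdagli (1991) and Spielman and Teng (2004).
- The upper bound combines sampling from an integral representation (Barron, 1993), Fourier deconvolution (Fan, 1991), and an average over projections in the spirit of Kaufman (1968).
- Lemma S2 adapts Maiorov's polynomial projection and sign-counting arguments.
- The leave-one-out argument is close to that of Mourtada and Rosasco (2022).

**Organization.** Section 2 gives the model, the estimators and the main theorems. Section 3 discusses hierarchy and the need for interactions, and Section 4 concludes. All proofs are in the Supplementary Material that follows the references.

## 2. Statistical Models and Methodology

### 2.1. Latent factor designs

Fix integers $s\ge1$ and $2\le q<d$, and let $\mathbb B$ be the unit ball of $\mathbb R^d$. We observe $n$ independent copies of $(X,y)$, where

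$$X_j=\phi_j(Z)+\tau U_j,\qquad \phi_j(z)=\psi_j(z)+b_j^\top z\quad (j\in[p]),\qquad y=g(Z)+\epsilon. \tag{1}$$

The latent vector $Z$ has a density on $\mathbb B$ that is bounded above and away from zero. The variables $Z$, $U_j\sim N(0,1)$ and $\epsilon\sim N(0,\sigma^2)$ are independent, and $0\le\tau\le1$. The only condition on $g$ is the Sobolev bound $\|g\|_{H^s(\mathbb B)}\le1$. We assume:

**(A1)** The $\psi_j$ are deterministic, with $\|\psi_j\|_{C^k(2\mathbb B)}\le A_k$ for all $j$ and $k\ge0$.

**(A2)** The $b_j$ are independent and are drawn once, before the sample. They satisfy $|b_j|\le\Lambda$ and have densities $\pi_j$ with $\pi_j\ge\pi_0>0$ on $\rho\mathbb B$.

The radius $\rho>0$ may be arbitrarily small. Some perturbation is needed, since otherwise all the $\phi_j$ could coincide. The case $\psi_j=0$ is the linear factor model. Polynomial factor models with independent coefficient vectors uniform on a box are also covered, by conditioning on the nonlinear coefficients.

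Constants $c,C$, and those implicit in $\lesssim$, may depend on $d,q,s,\sigma$, the penalty order $m$ below, the density bounds for $Z$, and the constants in (A1) and (A2). They never depend on $n,p,K,V,\tau,g$ or the particular $\psi_j$.

### 2.2. Parsimonious additive estimators

A *support* $J$ is a collection of nonempty subsets of $[p]$, each of size at most $q$. It is *hierarchical* if it is closed under taking nonempty subsets. Let $\mathcal A_q(K,V)$ consist of the functions

$$f(x)=\sum_{S\in J}f_S(x_S),\qquad G(f):=|J|\le K,\qquad \Big|\bigcup_{S\in J}S\Big|\le V,$$

with each $f_S(X_S)$ square integrable. Define the risk

$$R(f)=\mathbb E\big[(f(X)-g(Z))^2\mid b\big].$$

This is the excess prediction error over an oracle that knows both $g$ and $Z$.

For estimation, we clip each covariate to $\mathcal I=[-A_0-\Lambda-1,\,A_0+\Lambda+1]$, which preserves additivity. For an integer $m>q/2$, put

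$$\Omega(f)=\sum_{S}\sum_{|\gamma|=m}\|\partial^\gamma f_S\|_{L^2(\mathcal I^S)}^2,\qquad \Omega^+(f)=\sum_S\|f_S\|_{H^m(\mathcal I^S)}^2 .$$

With $\|\cdot\|_n$ the empirical norm, consider the criterion

$$Q(f)=\|y-f\|_n^2+\lambda\,\Omega(f)+\mu\,G(f). \tag{2}$$

For $q=m=2$, this is the criterion of Ibrahim et al. We also use the ridge fit

$$\tilde f=\arg\min\big\{\|y-f\|_n^2+\lambda\,\Omega^+(f):\ f\text{ has support }J_0\big\}. \tag{3}$$

Here $J_0=J_0(K,V)$ is a fixed hierarchical support with at most $K$ components and $V$ covariates. It contains all interactions of order at most $q$ within disjoint groups of covariates, whose sizes are given in Section S2. It does not depend on the data, $g$, $\psi$ or $b$.

### 2.3. Statistical Theory

Write

$$\mathcal R(K,V,\tau)=K^{-2s/(d-q)}+\frac{\tau^2}{V}+\Big(\frac{\tau^2}{\log(e+K\tau^{d-q})}\Big)^{s}.$$

**Theorem 2.1.**

*(i) Let $V\le p$ and $V\le K\le V^q$. For every $g$ and $(\psi_j)$, there is a function $f$ with support $J_0(K,V)$, depending on $b$, such that $\mathbb E R(f)\lesssim\mathcal R(K,V,\tau)$.*

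*(ii) Let $\psi_j=0$ for all $j$, let $K,V\ge1$, and suppose that $\tau^2\log(eK)\le1$. There is a $g$ with $\|g\|_{H^s}\le1$ such that, for every value of $b$,*

$$\inf_{f\in\mathcal A_q(K,V)}R(f)\gtrsim\mathcal R(K,V,\tau).$$

*If $\tau^2\log(eK)>1$, the same holds with lower bound $(\log(eK))^{-2s}$.*

The range $V\le K\le V^q$ loses only constants, because $K$ components involve at most $qK$ covariates and $V$ covariates support at most $V^q$ components. Part (ii) permits arbitrary shape functions and arbitrary selection from any number of covariates.

The first term of $\mathcal R$ counts the views needed to resolve $g$. The second comes from averaging $V$ noisy measurements. The third reflects additivity itself: each component must apply its nonlinearity before the noise has been averaged over many covariates. In particular, for fixed $\tau>0$ the worst-case risk decreases only logarithmically in $K$.

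We turn to estimation. Let $h_n=n^{-1/(2s+d)}$, and let $\|f-g\|_n^2=n^{-1}\sum_i(f(X_i)-g(Z_i))^2$, where $i$ indexes observations.

**Theorem 2.2.** *Let $V\le p$ and $V\le K\le V^q$, and suppose that $h:=K^{-1/(d-q)}\ge\max(h_n,\tau)$. Let $2m\ge2s-d+q$ and $\lambda=h^{2m}$.*

*(i) Let $\mu=C_2(h^{-q}+\log p)/n$ with $C_2$ a sufficiently large constant. Every estimator $\hat f$ with $Q(\hat f)\le Q(\tilde f)$, including every minimizer of (2), satisfies*

$$\mathbb E\big[\|\hat f-g\|_n^2+\mu G(\hat f)\big]\lesssim h^{2s}+\frac{\tau^2}{V}+\frac{K\log p}{n}.$$

*(ii) If also $2m\le2s+q$, then $\mathbb ER(\tilde f)\lesssim h^{2s}+\tau^2/V$.*

The choice $m=s+\lfloor q/2\rfloor$ meets all the conditions on $m$. No estimator has worst-case risk of smaller order than $h_n^{2s}$, even if it observes the latent factors (Stone, 1982). The next result says when additive estimators meet this benchmark.

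**Corollary 1.** *Let $K_n=n^{(d-q)/(2s+d)}$.*

*(i) Suppose that $K_n^{1/q}\le V\le\min(p,K_n)$, $\tau^2\le Vh_n^{2s}$ and $\tau\le h_n$. With $K=\lfloor K_n\rfloor$ and $m=s+\lfloor q/2\rfloor$,*

$$\mathbb ER(\tilde f)\lesssim n^{-2s/(2s+d)}.$$

*(ii) Suppose that a sequence of estimators with values in $\mathcal A_q(K,V)$, $K\le n$, attains this rate uniformly over $g$ in the linear factor model. Then*

$$K\gtrsim K_n,\qquad V\gtrsim K_n^{1/q},\qquad \tau^2\lesssim Vh_n^{2s},\qquad \tau\lesssim h_n\sqrt{\log(e+K/K_n)}.$$

When $K\asymp K_n$, the two sets of conditions agree up to constants.

As an example, take $q=m=s=2$ and $\log p\lesssim h_n^{-2}$, with $V$ and $\tau$ as in part (i). By Theorem 2.2(i), the estimator of Ibrahim et al. has prediction error $O(n^{-4/(4+d)})$ for every $g$ in the Sobolev ball. It selects $O(n^{(d-2)/(4+d)})$ components on average.

### 2.4. Computation

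Problem (3) is a kernel ridge regression and requires one $n\times n$ linear solve. Exact block coordinate updates never increase (2). Hence, if block coordinate descent starts at $\tilde f$, every iterate satisfies Theorem 2.2(i). No restricted eigenvalue condition is involved.

## 3. The roles of strong hierarchy and of interactions

The lower bounds above allow all supports, while the upper bounds use a hierarchical one. Strong hierarchy therefore has no cost in rate. Since $\tilde f$ is hierarchical, Theorem 2.2(i) also covers the minimizer of (2) over hierarchical supports.

Interactions also save covariates. At low noise, pairwise models attain the black-box rate with order $n^{(d-2)/(4s+2d)}$ covariates. Main-effects models need at least order $n^{(d-1)/(2s+d)}$, by the lower bound of Maiorov (1999). This agrees in direction with the Census findings. The gap can be much larger.

**Proposition 3.1.** *Let $\psi_j(z)=z_1$ for all $j$, $\Lambda\le1/2$ and $\tau>0$. For every $\gamma>0$ and $K\ge1$, there is a $g$ with $\|g\|_{H^s}\le1$ such that, for every value of $b$,*

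$$\inf_{f\in\mathcal A_1(K,K)}R(f)\ge c_\gamma(\tau^2/K)^{\gamma}.$$

This design has one dominant factor. With $\tau=h_n^s$, pairwise models attain the minimax rate by Corollary 1. Main-effects models with polynomially many components converge more slowly than every power of $n$.

## 4. Conclusions

Under a generic factor design, dependence among the covariates lets a sparse pairwise model reach the accuracy of an unrestricted one. The required model size and the tolerable noise are determined up to constants.

The results have limits. The constants may be large when $\rho$ is small or $d$ is large, and the tuning depends on the model parameters. In the upper bounds, $g$ is fixed before the perturbations are drawn. The lower bounds are proved for linear factor models, so sharpness is in the worst case over $(\psi_j)$. The $\ell_0$ guarantee is in sample, as in Ibrahim et al. We have not tested whether the Census data follow model (1).

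## References

Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39.

Bhattacharya, S., Fan, J. and Mukherjee, D. (2024). Deep neural networks for nonparametric interaction models with diverging dimension. *Ann. Statist.* 52.

Bing, X., He, X. and Wang, C. (2025). Kernel ridge regression with predicted feature inputs and applications to factor-based nonparametric regression. arXiv:2505.20022.

Delbridge, I. A., Bindel, D. S. and Wilson, A. G. (2020). Randomly projected additive Gaussian processes for regression. arXiv:1912.12834.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* 19.

Fan, J. and Gu, Y. (2024). Factor augmented sparse throughput deep ReLU neural networks for high dimensional regression. *J. Amer. Statist. Assoc.* 119.

Ferrere, B., Gamboa, F. and Loubes, J.-M. (2026). Minimax additive regression under unknown dependent designs. arXiv:2609.39212.

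Fu, Z. and Wang, Y. (2026). Optimal Sobolev approximation by deterministic and random shallow sigmoidal networks. arXiv:2608.19797.

Geuchen, P., Salanevich, P., Schavemaker, O. and Voigtlaender, F. (2024). On best approximation by multivariate ridge functions with applications to generalized translation networks. arXiv:2412.08453.

Ibrahim, S., Radchenko, P., Ben-David, E. and Mazumder, R. (2021). Predicting Census survey response rates with parsimonious additive models and structured interactions. arXiv:2108.11328.

Kandasamy, K. and Yu, Y. (2016). Additive approximations in high dimensional nonparametric regression via the SALSA. arXiv:1602.00287.

Kaufman, R. (1968). On Hausdorff dimension of projections. *Mathematika* 15.

Lin, Y. and Zhang, H. H. (2006). Component selection and smoothing in multivariate nonparametric regression. *Ann. Statist.* 34.

Lou, Y., Caruana, R., Gehrke, J. and Hooker, G. (2013). Accurate intelligible models with pairwise interactions. *Proc. KDD*.

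Maiorov, V. E. (1999). On best approximation by ridge functions. *J. Approx. Theory* 99.

Mourtada, J. and Rosasco, L. (2022). An elementary analysis of ridge regression with random design. *C. R. Math.* 360.

Pollack, R. and Roy, M.-F. (1993). On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris* 316.

Raskutti, G., Wainwright, M. J. and Yu, B. (2012). Minimax-optimal rates for sparse additive models over kernel classes via convex programming. *J. Mach. Learn. Res.* 13.

Sauer, T., Yorke, J. A. and Casdagli, M. (1991). Embedology. *J. Stat. Phys.* 65.

Spielman, D. A. and Teng, S.-H. (2004). Smoothed analysis of algorithms. *J. ACM* 51.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.

Stone, C. J. (1985). Additive regression and other nonparametric models. *Ann. Statist.* 13.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133.

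*When is interaction order identifiable?* (2026). arXiv:2612.32822.

---

# Supplementary Material

## S1. Notation and preliminary results

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Lebesgue $L^2$ norm and inner product. A *$q$-ridge function* has the form $z\mapsto F(B^\top z)$ with $B\in\mathbb R^{d\times q}$.

Extend functions from $H^s(\mathbb B)$ to $H^s(\mathbb R^d)$ by a fixed bounded linear operator. Let $P_N$ be the Fourier multiplier with symbol $\varphi(\xi/N)$, where $\varphi$ is smooth and even, equals one on $\mathbb B$, and vanishes outside $2\mathbb B$. Then

$$\|u-P_Nu\|\lesssim N^{-s}\|u\|_{H^s}. \tag{S1}$$

Let $\varepsilon_0>0$ be the constant fixed in Section S6. An *$(\ell,v)$-design* consists of $\ell$ disjoint blocks of indices, each divided into $q$ parts of size $v$. We require $|\nabla\psi_j-\nabla\psi_k|\le\varepsilon_0$ on $2\mathbb B$ whenever $j$ and $k$ share a block. An *edge* is a $q$-tuple with one index from each part of a block. Put $V'=\ell v$, and let $K'=\ell v^q$ be the number of edges.

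The following lemmas are proved in Sections S6 to S8.

**Lemma S1.** *Let $\eta=2^{-qs-1}$ and $2m\ge2s-d+q$. There is a constant $M_0$, a power of two, with the following property. Take an $(\ell,v)$-design, a power of two $N\ge M_0$, and $u\in H^s(\mathbb B)$, and set*

$$\vartheta=N^{1/q}/V'+N^{d-q}/K'.$$

*There are additive functions $F$ and $\tilde F=\sum_S\tilde F_S$, supported on the edges and depending on $b$ only through the indices in the design, such that*

$$\mathbb E\|P_Nu-F\circ\phi\|_{H^s(\mathbb B)}^2\le(\eta^2/2+C\vartheta)\,\|u\|_{H^s}^2, \tag{S2}$$

$$\mathbb E\big(\tilde F(X)-F(\phi(Z))\big)^2\lesssim\big(\tau^2/V'+\vartheta e^{C\tau^2N^2}N^{-2s}\big)\|u\|_{H^s}^2, \tag{S3}$$

$$\mathbb E\sum_S\|\tilde F_S\|_{H^m(\mathbb R^q)}^2\lesssim\vartheta e^{C\tau^2N^2}N^{2m-2s}\|u\|_{H^s}^2. \tag{S4}$$

**Lemma S2.** *Let $r\ge1$ be an integer and let $N\ge Cr$, with $C$ sufficiently large. Define $\mathsf Df(z)=\frac12[f(z+e_1/N)-f(z)]$. There exist $g$ with $\|g\|_{H^s}\le1$ and $u\in L^2(\frac12\mathbb B)$ with $\|u\|\le1$ such that, in $L^2(\frac12\mathbb B)$,*

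$$\langle u,\mathsf D^rg\rangle\gtrsim N^{-s}\qquad\text{and}\qquad\langle u,\Psi\rangle^2\lesssim krN^{q-d}\|\Psi\|^2$$

*for every $k\ge1$ and every sum $\Psi$ of $k$ continuous $q$-ridge functions.*

**Lemma S3.** *Fix any $n$ points in $\mathcal I^p$, a support $J$, $h\in(0,1]$ and $\lambda\ge h^{2m}/2$. There is a symmetric matrix $0\preceq\mathbf H_J\preceq I$ with $\operatorname{tr}\mathbf H_J\lesssim|J|h^{-q}$ such that, for all $x\in\mathbb R^n$,*

$$\sup_{w\text{ with support }J}\big\{2(x,w)_n-\|w\|_n^2-\lambda\Omega(w)\big\}=x^\top\mathbf H_Jx/n .$$

## S2. Proof of Theorem 2.1(i)

**The support.** By (A1) and the Arzelà–Ascoli theorem, the possible gradients $\nabla\psi_j$ are covered by a constant number $n_0$ of sets of uniform diameter at most $\varepsilon_0$. Put $C_0=qn_0$. Any $C_0v$ indices then contain $qv$ indices that form a block.

For each $i\ge0$ such that $V_i:=2^{-i-1}C_0^{-q}V\ge1$, set

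$$v_i=\big\lfloor\min\{(K/V)^{1/(q-1)},V_i\}\big\rfloor,\qquad \ell_i=\lfloor V_i/v_i\rfloor .$$

Assign to stage $i$ a further $\ell_i$ disjoint groups of $C_0v_i$ consecutive indices. Let $J_0$ contain all nonempty subsets of size at most $q$ of all these groups. It uses at most $\sum_iC_0V_i\le V$ covariates and at most $\sum_iC_0^qV_iK/V\le K$ components.

Stage $i$ contains an $(\ell_i,v_i)$-design, selected using $\psi$ only. Since $K\le V^q$, this design satisfies

$$V_i'\gtrsim2^{-i}V,\qquad K_i'\gtrsim2^{-qi}K. \tag{S5}$$

**The approximant.** We claim that, for a large constant $C_1$, the condition

$$K\ge C_1N^{d-q}e^{C_1\tau^2N^2} \tag{S6}$$

implies the existence of $f_0$ with support $J_0$ such that

$$\mathbb ER(f_0)\lesssim N^{-2s}+\tau^2/V,\qquad \mathbb E\sum_S\|f_{0,S}\|_{H^m(\mathbb R^S)}^2\lesssim N^{2m-2s}. \tag{S7}$$

If $N<M_0$, take $f_0=0$. Otherwise, round $N$ down to a power of two, put $N_i=2^{-qi}N$, and let $I$ be the last index with $N_I\ge M_0$. Stages $0,\dots,I$ exist, because $V_i\gtrsim2^{-i}K^{1/q}\ge(C_1N_i)^{1/q}$.

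By (S5) and (S6), the value of $\vartheta$ at stage $i$ and frequency $N_i$ satisfies

$$\vartheta_i\lesssim N^{1/q}/V+N^{d-q}/K\lesssim C_1^{-1/q}e^{-C_1\tau^2N^2/q}.$$

Choose $C_1$ so that $C\vartheta_i\le\eta^2/2$ in (S2), and $\vartheta_ie^{C\tau^2N^2}\le1$ in (S3) and (S4).

Set $u^{(0)}=g$. Given $u^{(i)}$, apply Lemma S1 at stage $i$ with frequency $N_i$ to obtain $F_i$ and $\tilde F_i$, and define

$$u^{(i+1)}=P_{N_i}u^{(i)}-F_i\circ\phi\quad\text{on }\mathbb B .$$

The function $u^{(i)}$ is independent of the loadings at stage $i$. Induction on (S2) therefore gives $\mathbb E\|u^{(i)}\|_{H^s}^2\le\eta^{2i}$. Moreover,

$$g-\sum_{i\le I}F_i\circ\phi=\sum_{i\le I}\big(u^{(i)}-P_{N_i}u^{(i)}\big)+u^{(I+1)} .$$

We have $\eta^iN_i^{-s}=2^{-i}N^{-s}$ and $\eta^{I+1}\le(M_0/N)^s$. By (S1), the right side has root mean square norm $O(N^{-s})$.

Put $f_0=\sum_{i\le I}\tilde F_i$. By (S3), the root mean square of $f_0(X)-\sum_iF_i(\phi(Z))$ is at most

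$$C\sum_i\eta^i\big(2^{i/2}\tau V^{-1/2}+N_i^{-s}\big)\lesssim\tau V^{-1/2}+N^{-s}.$$

This proves the first bound in (S7). Summing (S4) over the stages proves the second.

**The resolution.** Put $x=K\tau^{d-q}$ and

$$N=c\min\big\{K^{1/(d-q)},\ \tau^{-1}\sqrt{\log(e+x)}\big\},$$

where $c\le1$ and $C_1c^2\le1/2$. If $x\le1$, then $N^{d-q}e^{C_1\tau^2N^2}\le2cK$. If $x>1$, the same quantity is at most

$$c\,\tau^{q-d}(\log(e+x))^{(d-q)/2}(e+x)^{1/2}\le Cc\,\tau^{q-d}x=CcK .$$

Thus (S6) holds for small $c$, and (S7) gives the result. ∎

## S3. Proof of Theorem 2.1(ii)

Suppose first that $\tau^2\log(eK)\le1$. It suffices to find a suitable $g$ for each of the three terms of $\mathcal R$.

Fix $b$ and $f\in\mathcal A_q(K,V)$ with support $J$. Write

$$\delta^2=R(f),\qquad \Phi(x)=\mathbb Ef(x+\tau U),\qquad \bar f=\Phi\circ\phi .$$

For $\tau>0$, square integrability and the Cauchy–Schwarz inequality show that the Gaussian convolution of each component is finite and smooth everywhere. Given $Z=z$, the orthonormal Hermite coefficients of $f(X)$ are $\tau^{|\alpha|}\partial^\alpha\Phi(\phi(z))/\sqrt{\alpha!}$. The bias–variance decomposition and Bessel's inequality give

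$$\|\bar f-g\|^2+\sum_{\alpha\ne0}\frac{\tau^{2|\alpha|}}{\alpha!}\|(\partial^\alpha\Phi)\circ\phi\|^2\lesssim\delta^2 . \tag{S8}$$

For $\tau=0$, the sum is omitted.

**First term.** Theorem 1.1 of Geuchen et al. (2024) states that, for each $K$, some $g$ in the unit ball of $H^s(\mathbb B)$ has $L^2$ distance at least $cK^{-s/(d-q)}$ from every sum of $K$ integrable $q$-ridge functions. The function $\bar f$ is such a sum, so $\delta^2\gtrsim K^{-2s/(d-q)}$.

For the other two terms we may assume that $\tau>0$.

**Second term.** Take $g=cz_1$, and let $\zeta$ be a smooth probability density with compact support inside $\mathbb B$. Since $\partial_1\bar f=\sum_jb_{j1}(\partial_j\Phi)\circ\phi$ has at most $V$ nonzero terms, (S8) gives $\|\partial_1\bar f\|\lesssim\sqrt V\delta/\tau$. Hence

$$c=\langle\partial_1\bar f,\zeta\rangle+\langle\bar f-g,\partial_1\zeta\rangle\lesssim\sqrt V\delta/\tau .$$

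**Third term.** Let $r=\lceil\log(e+K\tau^{d-q})\rceil$ and $N=C_3\sqrt r/\tau$. Our assumption gives $\tau^2r\lesssim1$, so Lemma S2 applies when $C_3$ is large. Take $g$ and $u$ from that lemma.

With $w_j=b_{j1}$, the multinomial formula gives

$$\partial_1^r\bar f=\sum_{T}\Psi_T,\qquad \Psi_T=\sum_{|\alpha|=r,\ \operatorname{supp}\alpha=T}\frac{r!}{\alpha!}\,w^\alpha\,(\partial^\alpha\Phi)\circ\phi .$$

Here $\Psi_T$ is a sum of $k_T=\#\{S\in J:S\supseteq T\}$ continuous $q$-ridge functions, and $\sum_Tk_T\le2^qK$. Only sets with $|T|\le q$ contribute. For each of them, $\sum_{\alpha}(r!/\alpha!)w^{2\alpha}\le(q\Lambda^2)^r$. By Cauchy–Schwarz and (S8),

$$\sum_T\|\Psi_T\|^2\lesssim r!\,(q\Lambda^2/\tau^2)^r\delta^2 .$$

On $\frac12\mathbb B$ we have $\mathsf D^r\bar f=(2N)^{-r}\sum_T\Psi_T'$, where

$$\Psi_T'(z)=\int_{[0,1]^r}\Psi_T\big(z+(t_1+\dots+t_r)e_1/N\big)\,dt .$$

Each $\Psi_T'$ is again a sum of $k_T$ ridge functions. Its norm on $\frac12\mathbb B$ is at most that of $\Psi_T$ on $\mathbb B$. Likewise, the norm of $\mathsf D^r(g-\bar f)$ on $\frac12\mathbb B$ is at most $\|g-\bar f\|\lesssim\delta$. Lemma S2 now yields

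$$N^{-s}\lesssim\delta+N^{-r}\sum_T\sqrt{k_TrN^{q-d}}\,\|\Psi_T\|\lesssim\delta+\delta\Big[rKN^{q-d}\Big(\frac{q\Lambda^2r}{\tau^2N^2}\Big)^r\Big]^{1/2}.$$

We have $KN^{q-d}\le K\tau^{d-q}\le e^r$. If $C_3^2\ge e^2q\Lambda^2$, the bracket is therefore at most $re^{-r}\le1$. Thus $\delta^2\gtrsim(\tau^2/r)^s$.

**Larger noise.** Let $\tau'<\tau$. Replacing $f$ by $x\mapsto\mathbb Ef(x+\sqrt{\tau^2-\tau'^2}\,U)$ preserves the support. By Jensen's inequality, the new function has risk at level $\tau'$ no greater than that of $f$ at level $\tau$. Taking $\tau'^2=1/\log(eK)$ proves the last assertion. ∎

## S4. Proof of Theorem 2.2

Since $\tau\le h$, condition (S6) holds with $N=c/h$. Let $f_0$ satisfy (S7).

The probability that one of its covariates is clipped is at most $2Ve^{-1/(2h^2)}$. Sobolev embedding gives $\|f_0\|_\infty^2\lesssim K\sum_S\|f_{0,S}\|_{H^m}^2$, and $KVe^{-1/(2h^2)}\lesssim h^{2m}$. Thus, with $f_0$ evaluated at the clipped covariates,

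$$\mathbb E\big[R(f_0)+\lambda\Omega^+(f_0)\big]\lesssim h^{2s}+\tau^2/V. \tag{S9}$$

We also have $Kh^{-q}/n=h^{-d}/n\le h^{2s}$.

**Part (i).** Let $w=\hat f-f_0$, and let $J$ be the union of the two supports. The inequality $Q(\hat f)\le Q(\tilde f)$ and definition (3) imply

$$\|\hat f-g\|_n^2+\lambda\Omega(\hat f)+\mu G(\hat f)\le\|f_0-g\|_n^2+\lambda\Omega^+(f_0)+\mu K+2(\epsilon,w)_n .$$

Lemma S3, applied to $w/4$, gives

$$2(\epsilon,w)_n\le\tfrac14\big[\|w\|_n^2+\lambda\Omega(w)\big]+4\epsilon^\top\mathbf H_J\epsilon/n .$$

Condition on the covariates. For every fixed support $J'$, diagonalization gives

$$\mathbb E\exp\big(\epsilon^\top\mathbf H_{J'}\epsilon/(4\sigma^2)\big)\le\exp(\operatorname{tr}\mathbf H_{J'}/2).$$

There are at most $p^q$ possible components, so $\sum_{J'}p^{-q|J'|}\le(1+p^{-q})^{p^q}\le e$. By Jensen's inequality and the trace bound,

$$\mathbb E\max_{J'}\big\{\epsilon^\top\mathbf H_{J'}\epsilon-C|J'|(h^{-q}+\log p)\big\}\le4\sigma^2 .$$

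Now use $|J|\le G(\hat f)+K$, the bound $\|w\|_n^2\le2\|\hat f-g\|_n^2+2\|f_0-g\|_n^2$, and its analogue for $\Omega(w)$. For $C_2\ge8C$, the terms involving $\hat f$ are absorbed by half of the left side. Taking expectations and using (S9) proves (i).

**Part (ii).** Let $k_i$ represent evaluation at the $i$th observation in the Hilbert space of tuples $(f_S)_{S\in J_0}$ with squared norm $\Omega^+$. Sobolev embedding gives $\|k_i\|^2\lesssim K$, so

$$\|k_i\|^2/(n\lambda)\lesssim h^{2s+q-2m}\le1 .$$

Draw $n+1$ observations. Let $\mathbf H$ be the hat matrix for the objective $\sum_{i\le n+1}(y_i-f(X_i))^2+n\lambda\Omega^+(f)$. Deleting any one observation produces a copy of $\tilde f$. Put

$$a_i=\Big\langle k_i,\Big(\sum_{j\ne i}k_j\otimes k_j+n\lambda\Big)^{-1}k_i\Big\rangle\lesssim1 .$$

By the Sherman–Morrison formula, $\mathbf H_{ii}=a_i/(1+a_i)$, and the deleted residual equals $1+a_i$ times the ordinary residual.

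The fit is linear in the responses, so the risk splits into a signal part and a noise part. For the responses $g(Z_i)$, the ordinary residual sum of squares is at most the objective at $f_0$. By exchangeability, the signal part is therefore bounded by a constant times the left side of (S9).

For the responses $\epsilon_i$, the deleted prediction at observation $i$ has mean zero and variance at most $\sigma^2a_i\lesssim\mathbf H_{ii}$. Since $\Omega^+\ge\Omega$, Lemma S3 gives $\operatorname{tr}\mathbf H\lesssim Kh^{-q}$. The noise part is thus $O(Kh^{-q}/n)=O(h^{2s})$. ∎

## S5. Proofs of Corollary 1 and Proposition 3.1

**Corollary 1.** Part (i) follows from Theorem 2.2(ii).

For part (ii), the logarithmic bound in Theorem 2.1(ii) rules out $\tau^2\log(eK)>1$ for large $n$. Hence $\mathcal R(K,V,\tau)\lesssim h_n^{2s}$, and the same holds with $K$ replaced by $\min(K,V^q)$. This gives the first three conditions. With $x=\tau/h_n$, the third term of $\mathcal R$ gives

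$$x^2\lesssim\log\big(e+x^{d-q}K/K_n\big)\le\log(e+K/K_n)+(d-q)\log_+x,$$

which implies the fourth. ∎

**Proposition 3.1.** Inequality (S8) holds for this design as well. Fix an integer $k\ge s/\gamma$, and put $N=(\sqrt K/\tau)^{1/k}\ge1$ and $g=cN^{-s}\sin(Nz_2)$. With $\zeta$ as in Section S3, let $u=\zeta\cos(Nz_2)$. Then

$$\langle\partial_2g,u\rangle\gtrsim N^{1-s},\qquad|\langle\partial_2(g-\bar f),u\rangle|\lesssim N\delta .$$

Since $f$ has only main effects, $(\partial_j\Phi)\circ\phi$ is a function of $\phi_j$ alone. It is therefore constant in the direction $e_2-b_{j2}(1+b_{j1})^{-1}e_1$. Integrating by parts $k$ times in that direction gives

$$|\langle(\partial_j\Phi)\circ\phi,u\rangle|\le C_kN^{-k}\|(\partial_j\Phi)\circ\phi\| .$$

Summing over $j$ and using (S8), we obtain $|\langle\partial_2\bar f,u\rangle|\le C_kN^{-k}\sqrt K\delta/\tau=C_k\delta$. Hence $\delta^2\ge c_kN^{-2s}\ge c_k(\tau^2/K)^\gamma$. ∎

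## S6. Proof of Lemma S1

Fix a smooth $\chi\ge0$ with compact support inside $2\mathbb B$ and $\chi=1$ on $\mathbb B$. We use the standard nonstationary phase bound, obtained by repeated integration by parts. If a real phase $\varpi$ satisfies $|\nabla\varpi|\gtrsim x$ on the support of $\chi$, and its derivatives of each positive order are $O(x)$ there, then $|\int\chi e^{i\varpi}|\le C_kx^{-k}$ for all $k$.

**Step 1: construction.** Let $M$ range over the powers of two in $[M_0,N]$. Put $u_{M_0}=P_{M_0}u$, and $u_M=(P_M-P_{M/2})u$ for $M>M_0$. Then

$$P_Nu=\sum_Mu_M,\qquad \sum_MM^{2s}\|u_M\|^2\lesssim\|u\|_{H^s}^2 .$$

Fix an edge $S$, label its indices $1,\dots,q$, and write $B=(b_1,\dots,b_q)$. Let $a=20/\rho$. Let $\Theta\subset\mathbb R^q$ be the cube with center $a(1,\dots,1,1-q)$ and half-width $\varepsilon_0\le a/4$. The coordinates of the center sum to zero; this is where we need $q\ge2$. Since the gradients within a block are $\varepsilon_0$-close, we can fix $\varepsilon_0$ so that

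$$|\nabla(\theta\cdot\psi_S)|\le1/16\quad\text{on }2\mathbb B,\text{ for all }\theta\in\Theta. \tag{S10}$$

Let $\omega$ and $\kappa$ be smooth probability densities supported in $\Theta$ and $(\rho/4)\mathbb B$, respectively. For $M>M_0$, let $\beta_M$ be one fixed smooth function equal to one on $\{1/4\le|\xi|\le4\}$ and supported in $\{1/8\le|\xi|\le8\}$. Let $\beta_{M_0}$ be a fixed smooth function equal to one on $4\mathbb B$ and supported in $8\mathbb B$. Define

$$W_M(B,\theta)=(2\pi)^{-d}\,\omega(\theta)\,|\theta_q|^d\,\beta_M(B\theta)\prod_{j<q}\kappa(b_j).$$

Where $W_M\ne0$, solving for $b_q$ in terms of $B\theta$ gives $|b_q|\le32/(3a)+5\rho/12<\rho$. So $\pi_j(b_j)\ge\pi_0$ there for all $j\le q$. By (S10), wherever $W_M(B,t/M)\ne0$,

$$|\nabla(t\cdot\phi_S)|\le9M,\qquad\text{and}\qquad|\nabla(t\cdot\phi_S)|\ge M/16\ \text{ if }M>M_0. \tag{S11}$$

Put $\chi_t=\chi e^{-it\cdot\psi_S}$ and

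$$c_M(B,t)=\int\chi u_Me^{-it\cdot\phi_S}\,dz=\widehat{\chi_tu_M}(Bt),\qquad a_M(t)=\frac{M^{d-q}\,W_M(B,t/M)\,c_M(B,t)}{\prod_{j\le q}\pi_j(b_j)} .$$

For a continuous multiplier $w$ that does not depend on $B$, define

$$F^w_{S,M}(x)=\int_{\mathbb R^q} w(t)a_M(t)e^{it\cdot x}dt,\qquad F_S^w=\sum_MF_{S,M}^w,\qquad|w|_M=\sup_{M\Theta}|w| .$$

We take

$$F=\frac1{K'}\sum_S\operatorname{Re}F_S^{1},\qquad\tilde F=\frac1{K'}\sum_S\operatorname{Re}F_S^{w_0},\qquad w_0(t)=e^{\tau^2|t|^2/2}.$$

Taking real parts cannot increase any of the errors, so we omit it below.

**Step 2: averaging over one loading.** Write $T_\nu$ for the Fourier multiplier with symbol $\nu$. Substitute $\xi=Bt$ for $b_j$, so that $db_j=|t_j|^{-d}d\xi$. This gives

$$\mathbb E_{b_j}\big[F^w_{S,M}\circ\phi_S\big]=\int w(t)\,M^{-q}\omega(t/M)\,e^{it\cdot\psi_S}\,T_{\nu_t}[\chi_tu_M]\,dt, \tag{S12}$$

where

$$\nu_t(\xi)=|t_q/t_j|^d\,\beta_M(\xi/M)\prod_{k<q}\kappa(b_k)\Big/\prod_{k\ne j}\pi_k(b_k).$$

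This symbol is bounded and is supported in $8M\mathbb B$. Plancherel's identity and the Leibniz rule give, for $0\le k\le s$,

$$\big\|\mathbb E_{b_j}[F_S^w\circ\phi_S]\big\|_{H^k(\mathbb B)}\lesssim\sum_MM^k|w|_M\|u_M\| . \tag{S13}$$

**Step 3: bias.** Take $j=q$ and $w=1$ in (S12), and integrate out the other loadings. The symbol becomes $\beta_M(\xi/M)$. If it were identically one, the integral would equal $\chi u_M$.

By (S10) and nonstationary phase, $|\hat\chi_t(\xi)|\le C_k|\xi|^{-k}$ for $|\xi|\ge M/4$. If $\beta_M(\xi/M)\ne1$ and $\xi'\in\operatorname{supp}\hat u_M$, then $|\xi-\xi'|\ge M/4$ and $|\xi|\le9|\xi-\xi'|$. Young's inequality therefore gives

$$\big\|T_{1-\beta_M(\cdot/M)}[\chi_tu_M]\big\|_{H^s}\le CM^{-s-1}\|u_M\| .$$

Multiplication by $e^{it\cdot\psi_S}$ costs a factor $CM^s$ in $H^s(\mathbb B)$. Summing over $M$,

$$\big\|\mathbb E[F^1_S\circ\phi_S]-P_Nu\big\|_{H^s(\mathbb B)}\le CM_0^{-1}\|u\|_{H^s}, \tag{S14}$$

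where $C$ does not depend on $M_0$. Fix $M_0$ so that $C/M_0\le\eta/2$. Later constants may depend on $M_0$.

**Step 4: second moment.** We claim that

$$\mathbb E\int\chi\,|F_S^w\circ\phi_S|^2\lesssim\sum_MM^{d-q}|w|_M^2\|u_M\|^2 . \tag{S15}$$

The difficulty is that $\phi_S$ may have critical points, so $\phi_S(Z)$ need not have a bounded density.

First consider one level $M$. The integrand is nonnegative, so we may bound $\prod_j\pi_j^{-1}$ by $\pi_0^{-q}$ before expanding the square. With $\Delta=t-t'$, this gives

$$\mathbb E\int\chi|F^w_{S,M}\circ\phi_S|^2\lesssim M^{2(d-q)}|w|_M^2\iint_{(M\Theta)^2}|I(t,t')|\,dt\,dt',$$

where

$$I(t,t')=\int W_M(B,t/M)\,W_M(B,t'/M)\,c_M(B,t)\,\overline{c_M(B,t')}\Big(\int\chi e^{i\Delta\cdot\phi_S}dz\Big)dB .$$

We show that

$$|I(t,t')|\lesssim M^{-d}(1+|\Delta|)^{-d}\|u_M\|^2 . \tag{S16}$$

The substitution $\xi=Bt$ for $b_q$ and Plancherel's identity give

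$$\int W_M(B,t/M)^2\,|c_M(B,t)|^2\,dB\lesssim M^{-d}\|u_M\|^2 . \tag{S17}$$

By Cauchy–Schwarz, this proves (S16) when $|\Delta|\le1$ or $M=M_0$. Otherwise there are two cases, according to a small constant $c_0$.

*Case 1: the angle between $\Delta$ and the line $\mathbb Rt$ is at most $c_0$.* By (S11), $|\nabla(\Delta\cdot\phi_S)|\gtrsim|\Delta|$. The integral over $z$ is then $O(|\Delta|^{-d})$, and (S17) gives (S16).

*Case 2: the angle exceeds $c_0$.* Write $c_M(B,t)$ and $c_M(B,t')$ as integrals over $z'$ and $z''$, and integrate over $B$ first. The part of the phase that depends on $B$ is $\operatorname{tr}(B^\top\Gamma)$, where

$$\Gamma=(z''-z')\,t^\top+(z-z'')\,\Delta^\top .$$

The angle condition gives $\|\Gamma\|\gtrsim M|z'-z''|+|\Delta||z-z''|$. The product of the two weights has uniformly bounded support and derivatives in $B$. Its Fourier transform is therefore $O((1+\|\Gamma\|)^{-2d-2})$. Hence

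$$|I(t,t')|\lesssim\iiint\frac{|u_M(z')|\,|u_M(z'')|\,dz\,dz'\,dz''}{(1+M|z'-z''|)^{d+1}(1+|\Delta||z-z''|)^{d+1}}\lesssim|\Delta|^{-d}M^{-d}\|u_M\|^2 .$$

This proves (S16).

Since $d>q$, the function $(1+|\Delta|)^{-d}$ is integrable on $\mathbb R^q$. Level $M$ thus contributes $O(M^{d-q}|w|_M^2\|u_M\|^2)$.

It remains to bound the cross terms. For levels with ratio below $2^9$, use Cauchy–Schwarz. For $M\ge2^9M'$, (S11) shows that the phase $(t-t')\cdot\phi_S$ has gradient at least $M/32$ whenever $a_M(t)a_{M'}(t')\ne0$. Also, $\int|a_M|\lesssim M^d\|u_M\|$. Nonstationary phase therefore bounds the cross term by

$$CM^{-1}|w|_M|w|_{M'}\|u_M\|\|u_{M'}\| .$$

These terms sum to $O(\sum_M|w|_M^2\|u_M\|^2)$, which proves (S15).

**Step 5: averaging over edges.** Let $D_S$ be a Hilbert-valued function of $(b_j,U_j)_{j\in S}$, and let $\bar D=K'^{-1}\sum_SD_S$.

Disjoint edges give independent terms, and each edge meets at most a fraction $q/V'$ of all edges. For $S\ne S'$, choose $j\in S\setminus S'$ and $j'\in S'\setminus S$. The covariance of $D_S$ and $D_{S'}$ equals that of $\mathbb E_{b_j}D_S$ and $\mathbb E_{b_{j'}}D_{S'}$. Therefore

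$$\mathbb E\|\bar D-\mathbb E\bar D\|^2\le\frac1{K'}\max_S\mathbb E\|D_S\|^2+\frac q{V'}\max_{S,\ j\in S}\mathbb E\|\mathbb E_{b_j}D_S\|^2 . \tag{S18}$$

*Proof of (S2).* Take $D_S=F_S^1\circ\phi_S$ in $H^s(\mathbb B)$. The chain rule and (S15), with $w(t)=t^\gamma$ for $|\gamma|\le s$, give $\mathbb E\|D_S\|_{H^s}^2\lesssim N^{d-q}\|u\|_{H^s}^2$. By (S13) and Cauchy–Schwarz, $\|\mathbb E_{b_j}D_S\|_{H^s}^2\lesssim N^{1/q}\|u\|_{H^s}^2$. Now combine (S18) with (S14).

*Proof of (S3).* We have $F_S^{w_0}(X_S)-F_S^1(\phi_S(Z))=F_S^w(\phi_S(Z))$, where

$$w(t)=\exp\big(\tau^2|t|^2/2+i\tau t\cdot U_S\big)-1 .$$

This multiplier is independent of $B$ and has mean zero. It satisfies $|w|_M\lesssim\tau Me^{C\tau^2M^2}(1+|U_S|)$.

Apply (S18) in $L^2(\mathbb B)$, using (S13) and (S15) conditionally on $U_S$. Use also the inequality $(\sum_Mx_M)^2\lesssim\sum_MM^{1/q}x_M^2$. The left side of (S3) is then at most

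$$C\|u\|_{H^s}^2\max_{1\le M\le N}\ \tau^2M^{2-2s}e^{C\tau^2M^2}\Big(\frac{M^{1/q}}{V'}+\frac{M^{d-q}}{K'}\Big).$$

The maximized expression is convex in $\log M$, so its maximum occurs at an endpoint. At $M=1$ it is $O(\tau^2/V')$. At $M=N$ it is at most $\vartheta e^{(C+1)\tau^2N^2}N^{-2s}$.

*Proof of (S4).* The sets $M\Theta$ are disjoint. Plancherel's identity in $\mathbb R^q$ and (S17) give

$$\mathbb E\|F_S^{w_0}\|_{H^m}^2\lesssim\sum_MM^{2m+d-q}e^{C\tau^2M^2}\|u_M\|^2\lesssim N^{2m-2s+d-q}e^{C\tau^2N^2}\|u\|_{H^s}^2 .$$

The last step uses $2m\ge2s-d+q$. Divide by $K'^2$ and sum over the $K'$ edges. ∎

## S7. Proof of Lemma S2

**A family of targets.** A *row* consists of $2r$ consecutive cubes of side $1/N$ in the direction $e_1$. Pack $n_1\gtrsim N^d/r$ disjoint rows into $\frac12\mathbb B$. Place a rescaled copy of one fixed smooth bump inside each cube, with alternating signs along each row. Multiply row $i$ by a sign $\varsigma_i$.

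Normalize the resulting function $w_\varsigma$ so that $\|w_\varsigma\|=1$. Then $\|w_\varsigma\|_{H^k}\lesssim N^k$ for $k\le s$.

On the first $r$ cubes of each row, $\mathsf D^rw_\varsigma=(-1)^rw_\varsigma$. Thus $\mathsf D^rw_\varsigma$ has squared norm at least $1/2$ on $\frac12\mathbb B$. Its $H^1$ norm is $O(N)$, because $\mathsf D$ is a contraction on $H^1(\mathbb R^d)$.

Let $\Pi$ be the orthogonal projection in $L^2(\frac12\mathbb B)$ onto polynomials of degree at most $L=\lceil CN\rceil$, and put $u=\Pi\mathsf D^rw_\varsigma$. Jackson's inequality states that $\|v-\Pi v\|\lesssim L^{-1}\|v\|_{H^1}$. For large $C$, it gives $1/4\le\|u\|^2\le1$. With $g=cN^{-s}w_\varsigma$, we have

$$\langle u,\mathsf D^rg\rangle=cN^{-s}\|u\|^2 .$$

The first assertion therefore holds for every choice of signs.

**Reduction to ridge polynomials.** Under the uniform distribution on a ball, conditional expectation given $B^\top z$ maps polynomials to polynomials without raising their degree. To see this, rotate coordinates and integrate a monomial over a slice. Being self-adjoint, this conditional expectation commutes with $\Pi$.

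Consequently, if $\Psi$ is a sum of ridge functions with matrices $\theta=(B_1,\dots,B_k)$, then $\Pi\Psi$ belongs to

$$\mathcal W_\theta=\operatorname{span}\big\{(B_i^\top z)^\gamma:\ |\gamma|\le L,\ i\le k\big\},\qquad\dim\mathcal W_\theta\lesssim kL^q .$$

Let $\mathbf P_\theta$ be the orthogonal projection onto $\mathcal W_\theta$. Then $|\langle u,\Psi\rangle|\le\|\mathbf P_\theta u\|\,\|\Psi\|$. It remains to choose signs that make $\|\mathbf P_\theta u\|$ small for all $k$ and $\theta$.

**A net for the projections.** Let $\nu\asymp L^d$ be the dimension of the polynomial space. In an orthonormal basis, let $\mathbf A(\theta)$ be the sum of the outer products of the vectors that span $\mathcal W_\theta$ above. This matrix is positive semidefinite, has range $\mathcal W_\theta$, and has entries that are polynomials in $\theta$ of degree at most $2L$. Moreover,

$$I-\mathbf P_\theta=\lim_{x\downarrow0}\ x\,\operatorname{adj}(xI+\mathbf A)/\det(xI+\mathbf A).$$

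On the set where $\mathbf A$ has rank $j$, this limit is the ratio of the coefficients of $x^{\nu-j}$. Each entry is then a quotient $p_1(\theta)/p_2(\theta)$ of polynomials of degree at most $2L\nu$, with $p_2>0$. The signs of $p_1-i\nu^{-2}p_2$, for integers $|i|\le\nu^2$, determine that entry to within $\nu^{-2}$.

We use the sign-pattern bound of Warren (1968) and Pollack and Roy (1993): $a$ real polynomials of degree at most $a'$ in $a''$ variables realize at most $(Caa')^{a''}$ patterns in $\{-,0,+\}^a$. Here $a''=kqd$. Summing over the possible ranks, the family $\{\mathbf P_\theta\}$ has a $\nu^{-1}$-net in operator norm consisting of at most $L^{Ck}$ of its members.

**Choice of signs.** Choose the signs independently and uniformly. The map $\varsigma\mapsto u$ is linear, with operator norm at most $n_1^{-1/2}$. Hoeffding's inequality and a $1/2$-net of the unit sphere of $\mathcal W_\theta$ give, for fixed $\theta$,

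$$\mathbb P\big\{\|\mathbf P_\theta u\|^2>C(kL^q+x)/n_1\big\}\le e^{-x}.$$

Take $x=Ck\log L+k$, and apply a union bound over the nets for all $k$. The total failure probability is at most $\sum_{k\ge1}e^{-k}<1$. Hence some choice of signs satisfies

$$\|\mathbf P_\theta u\|^2\lesssim kL^q/n_1+\nu^{-2}\lesssim krN^{q-d}$$

simultaneously for all $k$ and $\theta$. ∎

## S8. Proof of Lemma S3

The supremum is the convex conjugate of a nonnegative quadratic form, evaluated at a linear function of $x$. It is therefore a quadratic form in $x$. It lies between $0$ and $\|x\|_n^2$, which gives $0\preceq\mathbf H_J\preceq I$.

Apply the Bramble–Hilbert lemma to each component $w_S$, and extend the remainder to a larger torus. This writes $w_S$ as a polynomial of degree less than $m$ plus a series $\sum_k\theta_{S,k}e_{S,k}$ in a bounded real trigonometric basis, with

$$\sum_{S,k}(1+|k|)^{2m}\theta_{S,k}^2\lesssim\Omega(w).$$

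Let $\mathbf P$ project $\mathbb R^n$ onto the span of the evaluations of all these polynomials and of the $e_{S,k}$ with $|k|\le1/h$. Its rank is $O(|J|h^{-q})$. We have

$$2(x,w)_n-\|w\|_n^2\le\|\mathbf Px\|_n^2+2\sum_{S\in J}\sum_{|k|>1/h}\theta_{S,k}\,\big((I-\mathbf P)x,e_{S,k}\big)_n .$$

Subtracting $\lambda\Omega(w)$ and maximizing over each coefficient gives

$$x^\top\mathbf H_Jx/n\le\|\mathbf Px\|_n^2+\frac C\lambda\sum_{S\in J}\sum_{|k|>1/h}|k|^{-2m}\big((I-\mathbf P)x,e_{S,k}\big)_n^2 .$$

Take expectations with $x$ standard Gaussian. Each squared inner product has expectation $O(1/n)$. Since $2m>q$,

$$\operatorname{tr}\mathbf H_J\lesssim|J|h^{-q}+\lambda^{-1}|J|h^{2m-q}\lesssim|J|h^{-q}.\qquad∎$$
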